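# Recovering a jump diffusion market from optimal policies under proportional transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the optimal consumption and portfolio in a jump diffusion market determine the market and the investor. The interest rate is known, the volatility is positive, and the Lévy measure is finite with finite mean. The investor has power utility with exponent in $(0,1)$ and may neither borrow nor sell short. The problem without costs is assumed to have a finite value and an optimal stock fraction in $(0,1)$. Suppose the optimal policy is known along a sequence of round trip costs $\varepsilon_j\to0$. If $\liminf \varepsilon_{j+1}/\varepsilon_j>1/8$, these policies determine the risk aversion, the discount rate, the drift, the volatility and the entire Lévy measure. The constant $1/8$ is sharp. If $\limsup\varepsilon_{j+1}/\varepsilon_j<1/8$ and the Lévy measure dominates a positive multiple of Lebesgue measure near $0$, then an infinite-dimensional family of markets has exactly the same value function and optimal policy for all large $j$.

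**Key-words:** Inverse problem, Singular stochastic control, Lévy processes, Portfolio selection, Transaction costs, Differential-difference equations.

## 1 Introduction

We work in the market of Framstad, Øksendal and Sulem [FØS]. The amounts $X(t)$ in the bank and $Y(t)$ in the stock satisfy

$$
\begin{aligned}
dX(t)&=(rX(t)-c(t))\,dt-(1+\lambda)\,d\mathcal L(t)+(1-\mu)\,d\mathcal M(t),\\
dY(t)&=Y(t^-)\Big(\alpha\,dt+\sigma\,dW(t)+\int_{-1}^\infty\eta\,\tilde N(dt,d\eta)\Big)+d\mathcal L(t)-d\mathcal M(t).
\end{aligned}\tag{1.1}
$$

Here $\sigma>0$, $W$ is a Wiener process, and $\tilde N$ is a compensated Poisson random measure whose Lévy measure $q$ satisfies

$$\|q\|:=q((-1,\infty))<\infty,\qquad \int|\eta|\,dq(\eta)<\infty,\qquad q(\{0\})=0.\tag{1.2}$$

The consumption rate $c\ge0$ is progressively measurable. The cumulative purchases $\mathcal L$ and sales $\mathcal M$ are adapted, right-continuous and nondecreasing. A control is admissible if $X,Y\ge0$ at all times. For $\delta>0$ and $\gamma\in(0,1)$ the value function is

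$$V(x,y)=\sup\ \mathbb E^{x,y}\Big[\int_0^\infty e^{-\delta t}\frac{c^\gamma(t)}\gamma\,dt\Big].$$

The size of the costs $\lambda\ge0$, $\mu\in[0,1)$ is measured by the *round trip cost*

$$\varepsilon=\ln\frac{1+\lambda}{1-\mu}.$$

Put $R=1-\gamma$, $\delta_0=\delta-\gamma r$ and

$$\psi(p)=\gamma(\alpha-r)p-\tfrac12\gamma R\sigma^2p^2+\int\big[(1+p\eta)^\gamma-1-\gamma p\eta\big]\,dq(\eta),\qquad 0\le p\le1 .$$

The function $\psi$ is strictly concave. The rate $r$ enters the problem only through $\alpha-r$ and $\delta_0$, so we keep it fixed.

**Definition 1.1.** A *model* is a quintuple $\Theta=(\gamma,\delta,\alpha,\sigma,q)$ as above for which $\psi$ attains its maximum at a point $u\in(0,1)$ and

$$n_0:=(\delta_0-\psi(u))/R>0 .$$

Without costs it is optimal to hold the fraction $u$ of wealth in the stock and to consume at the rate $n_0(x+y)$; see [M] for $q=0$ and [FØS, Section 1] for the case with jumps. The policy thus consists of two numbers, which a market without jumps can always reproduce. This is the sense in which [FØS] observe that jumps act like additional volatility.

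With costs, [FØS] show under some assumptions that the solution has the form found by Davis and Norman [DN] for $q=0$. The state is reflected in a no transaction cone $D$, and consumption follows a feedback rule $c^*$. We call the pair $(D,c^*|_{\overline D})$ the *optimal policy*. Its form gives no sign of the jumps, and we ask how much of the model it retains.

We prove the following, for any sequence of positive costs $\varepsilon_j\to0$.

- If $\liminf\varepsilon_{j+1}/\varepsilon_j>1/8$, two models with the same optimal policy for all large $j$ are equal (Theorem 4.1). No regularity of $q$ is required.
- If $\limsup\varepsilon_{j+1}/\varepsilon_j<1/8$, this fails at every model whose Lévy measure dominates a positive multiple of Lebesgue measure near $0$ (Theorem 5.1).

So the costs $7^{-j}$ identify every model, and the costs $9^{-j}$, $j$ large, do not. The reason for the constant is roughly this. In logarithmic coordinates the cone has a width $w$ of order $\varepsilon^{1/3}$. One cost level ties upward jumps of size $t$ to downward jumps of size $w-t$, and so reduces the unknown jumps of size less than $w$ to those of size less than $w/2$. The next level can continue the reduction if its width exceeds $w/2$.

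For the direct problem see also [SS, HTZ] when $q=0$ and [DKL] for general Lévy markets. Small cost expansions for $q=0$ are given in [JS, C]. The inverse problems of [HH, CHO, AZ] recover a utility function in a frictionless market, and [Kl] recovers diffusions from the values of stopping problems. We know of no earlier result that recovers a Lévy measure from policies under transaction costs.

In Section 2 we construct the solution for small costs, including the $C^2$ regularity that is a hypothesis in [FØS, Theorem 4.3]. Section 3 treats a limiting equation. Sections 4 and 5 contain the two main theorems.

## 2 The value function for small costs

We use the variable $z=\ln((1+\lambda)y/x)$ and the notation

$$\varphi(z)=(1+e^z)^\gamma,\qquad p_0(z)=\frac{e^z}{1+e^z},\qquad z_0=\ln\frac u{1-u}.$$

Let $\nu$ be the image of $q$ under $\eta\mapsto\xi=\ln(1+\eta)$. For a signed measure $\vartheta$ write $\vartheta\star f(z)=\int f(z+\xi)\,d\vartheta(\xi)$.

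Given $n_1>0$ and a compactly supported Lipschitz function $g\ge0$ with $\int g=\varepsilon$, define

$$
\hat z=z-\int_{-\infty}^z g,\quad p=p_0(\hat z),\quad k=\exp\Big(\gamma\int_{-\infty}^z pg\Big),\quad v=k\,\varphi(\hat z),\quad n=n_1k^{-1/R},\tag{2.1}
$$

and put $\bar k=k(\infty)$, $K_1=n_1^{-R}/\gamma$. Then $v\in C^2(\mathbb R)$, $v'=\gamma pv$ and $p'=p(1-p)(1-g)$. The variables $p$ and $n$ correspond to those used in [HTZ] for $q=0$. Finally put

$$
\Phi=\gamma(\alpha-r)p-\tfrac12\gamma R\sigma^2p^2+\int\Big[\frac{v(z+\xi)}{v(z)}-1-\gamma p\,(e^\xi-1)\Big]d\nu(\xi)-\delta_0+Rn .\tag{2.2}
$$

**Lemma 2.1.** *Suppose that $\{g>0\}$ is an interval $(a,b)$ and that*

$$\tfrac12\gamma\sigma^2p(1-p)\,g=\Phi^+\quad\text{on }\mathbb R.\tag{2.3}$$

*Then $V(x,y)=K_1x^\gamma v(z)$, and the optimal policy is*

$$D=\{a<z<b\},\qquad c^*=V_x^{-1/R}=n(z)\,x\,(1+e^{\hat z}).\tag{2.4}$$

*Moreover, on $[a,b]$,*

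$$\tfrac12\sigma^2v''+\Big(\alpha-r-\tfrac12\sigma^2-\int\eta\,dq\Big)v'-(\delta_0+\|q\|)v+\nu\star v+Rnv=0 .\tag{2.5}$$

**Proof.** Put $\hat V=K_1x^\gamma v(z)$. This function equals $K_1(x+(1+\lambda)y)^\gamma$ for $z\le a$ and $K_1\bar k(x+(1-\mu)y)^\gamma$ for $z\ge b$. Hence it is $C^2$ on the closed quadrant minus the origin. The ratio $\hat V_y/\hat V_x=(1+\lambda)e^{\hat z-z}$ lies in $[1-\mu,1+\lambda]$, and it lies in the open interval exactly on $D$.

Let $A^c$ be the discounted generator of (1.1) without transactions. The maximum of $A^c\hat V+c^\gamma/\gamma$ is attained at the $c^*$ of (2.4), and $(c^*)^\gamma/\gamma=n\hat V$. The maximum equals $K_1x^\gamma$ times the left side of (2.5). Since $(v''-v')/v=-\gamma Rp^2-\gamma p(1-p)g$, it also equals

$$\hat V\big(\Phi-\tfrac12\gamma\sigma^2p(1-p)g\big).$$

By (2.3) this is nonpositive, and it is zero on $\overline D$. Itô's formula gives $V\le\hat V$, as in [FØS, Theorem 2.2a)].

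Now consume $c^*$ and trade minimally to stay in $\overline D$. Between jumps, $z$ is a diffusion with Lipschitz drift reflected in $[a,b]$, so this control is well defined. Under it,

$$e^{-\delta t}\hat V(X(t),Y(t))+\int_0^te^{-\delta s}n\hat V\,ds$$

is a local martingale. Since $u>0$ we have $\alpha>r$, so $e^{-\alpha t}(X+Y)$ is a nonnegative supermartingale. Its supremum therefore has a finite moment of order $\gamma<1$. As $\hat V\le C(x+y)^\gamma$, the local martingale is a martingale.

Because $\inf n>0$, the function $t\mapsto\mathbb E[e^{-\delta t}\hat V(X(t),Y(t))]$ is decreasing and integrable. It tends to $0$, so the control attains $\hat V$. $\square$

Constants in $O(\cdot)$ and the positive constants $c,C$ below do not depend on the costs. Put

$$\kappa=-\frac{\psi''(u)\,u(1-u)}{\gamma\sigma^2}=Ru(1-u)\Big(1+\frac1{\sigma^2}\int\eta^2(1+u\eta)^{\gamma-2}dq(\eta)\Big).\tag{2.6}$$

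**Theorem 2.2.** *For every model and all small $\varepsilon>0$ there are $g$ and $n_1$ satisfying the hypotheses of Lemma 2.1. With $w=b-a$, we have $g\in W^{2,\infty}(a,b)$ and*

$$\varepsilon=\tfrac16\kappa w^3(1+O(w)),\qquad \tfrac12(a+b)=z_0+O(w^2),\qquad g''=-2\kappa+O(w)\ \text{ a.e. on }(a,b),\tag{2.7}$$

*where $w\to0$ as $\varepsilon\to0$. Furthermore,*

$$\Phi(z)\le-c\min\{1,\operatorname{dist}(z,[a,b])^2\}\qquad\text{for }z\notin(a,b).\tag{2.8}$$

**Proof.** Let $\mathcal G$ be the set of $g\ge0$ with support in $[z_0-1,z_0+1]$, Lipschitz constant at most $1$ and integral $\varepsilon$. It is convex and compact in the uniform norm, and $\|g\|_\infty\le\sqrt\varepsilon$ on $\mathcal G$.

Put $\varrho=\ln(v/\varphi)$, so that $\varrho'=\gamma(p-p_0)$. By (2.1), each of the functions $E=\hat z-z$, $\ln k$, $\varrho$ satisfies, uniformly on $\mathbb R$,

$$|E|\le C\varepsilon,\qquad |E'|\le C(\varepsilon+\|g\|_\infty),\qquad |E''|\le C(\varepsilon+\|g\|_\infty+\|g'\|_\infty).\tag{2.9}$$

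We have $v(z+\xi)/v(z)=(1+p_0(z)\eta)^\gamma e^{\varrho(z+\xi)-\varrho(z)}$. The first factor and each of its $z$-derivatives are bounded by a multiple of $1+|\eta|$. Hence, for $n_0/2\le n_1\le2n_0$,

$$\Phi=\Phi_0+R(n_1-n_0)+E,\qquad \Phi_0:=\psi(p_0)-\psi(u),\tag{2.10}$$

where $E$ again satisfies (2.9). Note that $\Phi_0\le-c\min\{1,(z-z_0)^2\}$ and $\Phi_0''(z_0)=\psi''(u)u^2(1-u)^2<0$.

Fix a large $L$, let $\varepsilon$ be small, and consider

$$\tilde g=\frac{2\Phi^+}{\gamma\sigma^2p(1-p)}\qquad\text{for } |n_1-n_0|\le L\varepsilon^{2/3}.$$

By (2.10), $\tilde g$ is supported within $O(\varepsilon^{1/3})$ of $z_0$, with $\|\tilde g\|_\infty=O(\varepsilon^{2/3})$ and $\|\tilde g'\|_\infty=O(\varepsilon^{1/3})$. Its integral is $0$ for the smallest allowed $n_1$, and at least $cL^{3/2}\varepsilon>\varepsilon$ for the largest. The integral is continuous in $(g,n_1)$, and strictly increasing in $n_1$ once it is positive. So exactly one $n_1$ gives $\int\tilde g=\varepsilon$. With this choice $g\mapsto\tilde g$ maps $\mathcal G$ continuously into itself, and Schauder's theorem yields a solution of (2.3).

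At the fixed point, (2.9) gives $E'=O(\varepsilon^{2/3})$ and $E''=O(\varepsilon^{1/3})$. Thus $\Phi''\le-c$ on a fixed interval around $z_0$, and $\Phi\le-c$ outside that interval. Consequently $\{\Phi>0\}$ is an interval $(a,b)$, and (2.8) holds.

Differentiating (2.3) twice on $(a,b)$ gives $g''=-2\kappa+O(\varepsilon^{1/3})$. Together with $g(a)=g(b)=0$ and $\int g=\varepsilon$, this proves the first and third statements in (2.7). The second follows from

$$0=\int_a^b\Phi'=\Phi_0''(z_0)\,w\,\big(\tfrac12(a+b)-z_0\big)+O(w^3).\qquad\square$$

**Remark 2.3.** For $q=0$, (2.6) and (2.7) give the width found in [JS]. For $q\ne0$ and small costs, the cone is strictly narrower than in a model without jumps that has the same $\gamma$ and $u$.

We need to know how $v$ departs from its explicit form at the two edges. Put

$$\chi_-(s)=v(a+s)-\varphi(a+s),\qquad \chi_+(s)=v(b-s)-\bar k\,\varphi(b-s-\varepsilon).$$

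These functions are $C^2$ and vanish for $s\le0$. Let $\chi(s)=s^3/6-s^4/12$ and $\beta=\gamma u(1-u)\kappa\varphi(z_0)>0$.

**Lemma 2.4.** **a)** *We have $|v-\varphi|+|v'-\varphi'|\le C\varepsilon\varphi$ on $\mathbb R$, and*

$$w^{-4}\chi_\pm(w\,\cdot)=-\beta\chi+O(w)\quad\text{in }W^{4,\infty}(0,1).\tag{2.11}$$

**b)** *Let $\vartheta$ be a signed measure with $\int(1+e^\xi)\,d|\vartheta|<\infty$. Then $G=\vartheta\star\varphi$ and $F=(\vartheta|_{(0,\infty)})\star\varphi$ are real analytic, and*

$$
\begin{aligned}
\vartheta\star v(z)={}&G(z)+\bar kF(z-\varepsilon)-F(z)\\
&+\int_{\xi\le0}\chi_-(z-a+\xi)\,d\vartheta(\xi)+\int_{\xi>0}\chi_+(b-z-\xi)\,d\vartheta(\xi).
\end{aligned}\tag{2.12}
$$

**c)** *If, in* b)*, $c_0G+c_1G'\equiv0$ for some $(c_0,c_1)\ne(0,0)$, then $\vartheta=0$.*

**Proof.** **a)** The first claim holds because $v=\varphi e^\varrho$ with $\varrho,\varrho'=O(\varepsilon)$. On $(a,b)$, differentiation of $\varrho'=\gamma(p-p_0)$ gives

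$$\varrho''=O(w^2),\qquad\varrho'''=-\gamma u(1-u)g'+O(w^2),\qquad \varrho''''=-\gamma u(1-u)g''+O(w).$$

By (2.7), $\chi_-'''(s)=-\beta(w-2s)+O(w^2)$ and $\chi_-''''=2\beta+O(w)$ on $(0,w)$. The same estimates hold for $\chi_+$, since each derivative of $\chi_+(s)-\chi_-(w-s)$ is $O(\varepsilon)$. Integration from $0$ gives (2.11).

**b)** The function $\varphi$ is holomorphic in $|\operatorname{Im}z|<\pi/2$, with $|\varphi(z)|\le\varphi(\operatorname{Re}z)$ there. This gives analyticity. Formula (2.12) follows from the definition of $\chi_\pm$.

**c)** For $\gamma<\operatorname{Re}\zeta<1$, Fubini's theorem and the beta integral give

$$\int e^{-\zeta z}(c_0G'+c_1G'')(z)\,dz=(c_0+c_1\zeta)\,\frac{\gamma\,\Gamma(1-\zeta)\Gamma(\zeta-\gamma)}{\Gamma(1-\gamma)}\int e^{\zeta\xi}d\vartheta(\xi).$$

The gamma function has no zeros. So the last integral vanishes on a vertical line, and $\vartheta=0$. $\square$

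## 3 A Liouville theorem for the limiting equation

The equation below arises from (2.11) and (2.12) by rescaling. The first step in its analysis is a Euclidean algorithm in the spirit of the periodicity theorem of Fine and Wilf [FW]. A ratio of $2$ between successive lengths also appears in Fischler's work on palindromic prefixes [Fi]. For a related local uniqueness theorem for convolution equations, see [BG].

**Theorem 3.1.** *Let $\frac12<\rho_1\le\rho_2<1$, $\omega_0=1$ and $\rho_1\le\omega_{i+1}/\omega_i\le\rho_2$ for all $i\ge0$. Let $d\ge0$ be an integer and*

$$\Pi(x,w)=\pi_0x^d+\pi_1w^3x^{d-3},\qquad\text{with }\pi_1=0\text{ if }d<5.\tag{3.1}$$

*Let $P_\pm$ be Lipschitz on $[0,1]$, with $P_\pm(s)=o(s^2)$ as $s\downarrow0$. Suppose that for every $\omega\in\{\omega_i\}$ and a.e. $s\in(0,\omega)$,*

$$\omega\big(P_-'(s)+P_+'(\omega-s)\big)-2\big(P_-(s)+P_+(\omega-s)\big)=\Pi(s-\omega/2,\omega).\tag{3.2}$$

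*Then $P_-=P_+=0$ and $\Pi=0$.*

**Proof.** Write $\partial$ for differentiation. Consider the distributions $f=\partial^{d+1}P_-$ on $(0,1)$ and $h=\partial^{d+1}[P_+(-\,\cdot)]$ on $(-1,0)$. Call $(l,m)$ a *relation*, with length $l\in(0,1]$ and multiplier $m$, if there are nonzero polynomials $Q_1,Q_2$ such that $m=Q_2/Q_1$ and

$$Q_1(\partial)f(s)=Q_2(\partial)h(s-l)\quad\text{on }(0,l).$$

Differentiating (3.2) $d+1$ times shows that $\omega_i$ is the length of a relation with $Q_1(\zeta)=\omega_i\zeta-2$ and $Q_2(\zeta)=\omega_i\zeta+2$. These multipliers have distinct poles and are multiplicatively independent.

Take two relations $(l,m)$ and $(\tilde l,\tilde m)$ with $\tau=l-\tilde l\ge0$. Eliminating $h$ gives

$$(\tilde Q_2Q_1)(\partial)f(s+\tau)=(Q_2\tilde Q_1)(\partial)f(s)\quad\text{on }(0,\tilde l).\tag{3.3}$$

If $\tilde l>l/2$, we combine (3.3) with the second relation at $s+\tau$ and find that

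$$(2\tilde l-l,\ \tilde m^2/m)\quad\text{is a relation.}\tag{3.4}$$

*Step 1. There is $l_*>0$ for which one can find pairs of relations with different multipliers, lengths at least $l_*$, and arbitrarily small difference of lengths.*

Apply the following move repeatedly to a family of relations. Take the two longest members, of lengths $l_1\ge l_2$, and replace the longest by the relation (3.4) formed from them. The move preserves multiplicative independence, and the new maximal length is $l_2$. If the maximal lengths decrease to a positive limit $l_*$, then $l_1-l_2\to0$ and Step 1 is proved.

Start with the family of lengths $\omega_0,\omega_1,\dots$. At any stage, the original members with $\omega_i<l_1$ have not been touched. Hence $l_2\ge\rho_1l_1>l_1/2$, so the move is allowed, and the new length is at least $(2\rho_1-1)l_1$. Every member that has ever been replaced therefore has its length in $[(2\rho_1-1)l_1,l_1]$, where $l_1$ is the current maximum.

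If $l_1\to0$, the number of such members tends to infinity. By the pigeonhole principle, at some stage three of them have lengths $t_1\ge t_2\ge t_3>t_1/2$. Restart with these three alone. For a triple, the move preserves the sum of the two shorter lengths minus the longest. This number is positive, so the move remains allowed, and it is a lower bound for all three lengths. The maximal lengths now have a positive limit.

*Step 2. The functions $P_\pm$ are polynomials near $0$.*

Take $i$ with $\omega:=\omega_i<l_*$, and put $\tilde\omega=\omega_{i+1}$, $\Delta=\omega-\tilde\omega$. On $(0,1-\Delta)$ define

$$f_i(s)=(\omega\partial-2)(\tilde\omega\partial+2)f(s+\Delta)-(\tilde\omega\partial-2)(\omega\partial+2)f(s).$$

By (3.3), $f_i=0$ on $(0,\tilde\omega)$. Choose a pair as in Step 1 with $\tau<\tilde\omega$. Translations and derivatives commute, so (3.3) for this pair gives

$$Q(\partial)f_i(s+\tau)=\tilde Q(\partial)f_i(s)\quad\text{on }(0,l_*-\Delta),$$

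with nonzero polynomials $Q\ne\tilde Q$.

A solution of a nontrivial linear differential equation with constant coefficients vanishes on an interval if it vanishes on a subinterval. If $\tau=0$, this gives $f_i=0$ on $(0,l_*-\Delta)$ at once. If $\tau>0$ and $f_i=0$ on $(0,t)$, where $\tilde\omega\le t\le l_*-\Delta$, then $Q(\partial)f_i=0$ on $(\tau,t+\tau)$, and so $f_i=0$ on $(0,t+\tau)$. Iterating, we again get $f_i=0$ on $(0,l_*-\Delta)$.

Fix a test function $\phi\in C_c^\infty(0,l_*)$. Taylor's formula applied to $\phi(\cdot-\Delta)$ shows that the terms of order $0,1,2$ in $\omega$ cancel. For large $i$ we obtain

$$0=\langle f_i,\phi\rangle=\tfrac13(\omega^3-\tilde\omega^3)\langle f''',\phi\rangle+O(\omega^4).$$

Since $\omega^3-\tilde\omega^3\ge(1-\rho_2^3)\omega^3$, it follows that $f'''=0$ on $(0,l_*)$. So $P_-$ is a polynomial near $0$. The same holds for $P_+$, by the symmetry $s\mapsto\omega-s$.

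*Step 3. Conclusion.*

Near $0$ write $P_\pm(s)=\sum_{k\ge3}p_{\pm,k}s^k$. Equation (3.2) holds for infinitely many small $\omega$, so it is an identity between polynomials in $(s,\omega)$. Take its homogeneous part of degree $k\ge3$ and put $\omega=2$, $s=1+x$. The left side becomes

$$2p_{-,k}(1+x)^{k-1}(k-1-x)+2p_{+,k}(1-x)^{k-1}(k-1+x).$$

By (3.1), the right side has no constant term and no linear term. Hence

$$(k-1)(p_{-,k}+p_{+,k})=0,\qquad k(k-2)(p_{-,k}-p_{+,k})=0 .$$

Thus $P_\pm=0$ near $0$, and then $\Pi=0$.

Finally, suppose $P_\pm=0$ on $[0,\omega_{i+1}]$, which contains $[0,\omega_i/2]$. Then (3.2) gives $\omega_iP_\pm'=2P_\pm$ on $(\omega_i/2,\omega_i)$, so $P_\pm=0$ on $[0,\omega_i]$. Descending induction on $i$ completes the proof. $\square$

## 4 Identification of the model

From now on $(\lambda_j,\mu_j)$ is a sequence of costs with $0<\varepsilon_j\to0$. We omit the index $j$ from $a,b,w,v,\bar k,\chi_\pm$ where no confusion can arise.

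**Theorem 4.1.** *Suppose that $\liminf\varepsilon_{j+1}/\varepsilon_j>1/8$. If two models $\Theta$ and $\tilde\Theta$ have the same optimal policy at $(\lambda_j,\mu_j)$ for all large $j$, then $\Theta=\tilde\Theta$.*

**Proof.** *Step 1. The exponent $\gamma$ and the value function.*

The cones shrink to the ray $z=z_0$, so $u=\tilde u$. By (2.4), $c^*$ equals $n(a)(x+(1+\lambda)y)$ on one edge of $D$ and $n(b)(x+(1-\mu)y)$ on the other. The policy therefore determines $n_1=n(a)$ and

$$\ln\frac{n(a)}{n(b)}=\frac\gamma R\int pg=\frac{\gamma}{1-\gamma}\,u\,\varepsilon_j\,(1+o(1)).$$

Hence $\gamma=\tilde\gamma$, and the constants $K_1$ agree. Now $V_x=(c^*)^{-R}$ determines $\gamma v-v'$ on $[a,b]$, and $v(a)=\varphi(a)$. So the two models have the same $v$, and thus the same $g$ and $n$.

*Step 2. The local terms.*

Subtracting the two equations (2.5) gives

$$Av''+Bv'+\vartheta\star v=0\quad\text{on }[a,b].\tag{4.1}$$

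Here $A=\frac12(\sigma^2-\tilde\sigma^2)$, and $B$ is the difference of the coefficients of $v'$. The measure $\vartheta$ is $\nu-\tilde\nu$ plus an atom at $0$ of mass $\tilde\delta+\|\tilde q\|-\delta-\|q\|$. None of these depends on $j$. It suffices to prove that $A=B=0$ and $\vartheta=0$.

Let $G,F$ be as in Lemma 2.4b). By (2.7) and (2.11), $(v-\varphi)''(z_0)=-\frac14\beta w^2+O(w^3)$. Evaluating (4.1) at $z_0$ and using Lemma 2.4a), we get

$$(A\varphi''+B\varphi'+G)(z_0)-\tfrac14A\beta w_j^2=O(w_j^3).$$

The first term is independent of $j$, so it vanishes and $A=0$. Differentiating (4.1) at $z_0$ now gives

$$(B\varphi''+G')(z_0)-\tfrac14B\beta w_j^2=O(w_j^3),$$

so $B=0$. Thus $\vartheta\star v=0$ on $[a,b]$. We assume that $\vartheta\neq0$ and derive a contradiction.

*Step 3. A normalization.*

For continuous $N$ and $0\le s\le w$ put

$$\mathcal K_\pm N(s)=\chi_\pm'''(0^+)N(s)+\int_0^s\chi_\pm''''(t)N(s-t)\,dt .$$

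By Taylor's formula, $\mathcal K_\pm$ maps $s^3/6$ to $\chi_\pm$. Define

$$N_-(s)=\tfrac16\int_{[-s,0]}(s+\xi)^3d\vartheta(\xi),\qquad N_+(s)=\tfrac16\int_{(0,s]}(s-\xi)^3d\vartheta(\xi).$$

By (2.12) and Fubini's theorem, for all large $j$ and all $z\in[a,b]$,

$$G(z)+\bar kF(z-\varepsilon)-F(z)+\mathcal K_-N_-(z-a)+\mathcal K_+N_+(b-z)=0 .\tag{4.2}$$

This equation is linear in the quadruple $(G,F,N_-,N_+)$. It is also satisfied by

$$(G',F',N_-',-N_+'),\qquad(0,\varphi,-s^3/6,s^3/6),\qquad(0,\varphi',-s^2/2,-s^2/2).$$

The first of these comes from differentiating (4.2). The second expresses the definition of $\chi_\pm$, and the third is its derivative.

Choose a nontrivial linear combination of the four quadruples, with coefficients $c_0,\dots,c_3$, whose second entry vanishes at $z_0$ together with its first two derivatives. We cannot have $c_0=c_1=0$, because $\varphi\varphi''-\varphi'^2>0$. By Lemma 2.4c), the first entry $c_0G+c_1G'$ is not identically zero.

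From now on $(G,F,N_-,N_+)$ denotes this combination. It satisfies (4.2), the function $G$ has finite order of vanishing at $z_0$, the order of $F$ there is at least $3$, and $N_\pm$ are continuous and $O(s^2)$.

Let $d=\min\{\operatorname{ord}G,\ \operatorname{ord}F+2\}$. By (2.7) and $\bar k=1+O(\varepsilon)$, there is a nonzero polynomial $\Pi$ of the form (3.1), independent of $j$, such that

$$G(z)+\bar kF(z-\varepsilon)-F(z)=\beta\,\Pi\big(z-\tfrac12(a+b),w\big)+O(w^{d+1})\quad\text{on }[a,b].$$

Its two terms come from $G$ and from $-\varepsilon F'$. Put

$$P_\pm(s)=\int_0^sN_\pm,\qquad S_j=\max_\pm\max_{[0,w_j]}|N_\pm| .$$

By (2.11), $\mathcal K_\pm N_\pm=-\beta(wN_\pm-2P_\pm)+O(w^2S_j)$. So for $w=w_j$ and $0\le s\le w$, equation (4.2) becomes

$$
\begin{aligned}
w\big(N_-(s)+N_+(w-s)\big)&-2\big(P_-(s)+P_+(w-s)\big)\\
&=\Pi(s-w/2,w)+O(w^{d+1}+w^2S_j).
\end{aligned}\tag{4.3}
$$

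The left side is $O(wS_j)$, while $\max_s|\Pi(s-w/2,w)|$ is a positive multiple of $w^d$. Hence

$$c\,w_j^{d-1}\le S_j\le Cw_j^2\qquad\text{for large }j.\tag{4.4}$$

*Step 4. Rescaling.*

By (2.7) and the hypothesis, there is $\rho\in(\frac12,1)$ with $w_{j+1}\ge\rho w_j$ for large $j$. Fix $\rho_1\in(\frac12,\rho)$ and put $\rho_2=\rho_1/\rho$. From a given term, pass to the first later term that is at most $\rho_2$ times as large. Repeating this gives a subsequence with $\rho_1\le w_{j+1}/w_j\le\rho_2$, and we keep only that subsequence.

By (4.4), the numbers $S_jw_j^{-3/2}$ are positive and tend to $0$. So there are infinitely many $j$ such that

$$S_{j+i}\le(w_{j+i}/w_j)^{3/2}S_j\quad\text{for all }i\ge0.\tag{4.5}$$

For these $j$ put $N^j_\pm(s)=N_\pm(w_js)/S_j$ on $[0,1]$. Let $P_\pm^j$ be the primitives vanishing at $0$, and put $\theta_j=w_j^{d-1}/S_j$. By (4.4) and (4.5), the sequence $\theta_j$ is bounded and

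$$|N^j_\pm(s)|\le\min\{1,(2s)^{3/2}\}.$$

Along a further subsequence we have $\theta_j\to\theta$ and $w_{j+i}/w_j\to\omega_i$ for each $i$. We may also assume that $P^j_\pm\to P^\infty_\pm$ uniformly and $N^j_\pm\to(P^\infty_\pm)'$ weak-star in $L^\infty$. The limits are Lipschitz and $O(s^{5/2})$.

Divide (4.3) at level $j+i$ by $w_jS_j$. With $\omega=w_{j+i}/w_j$ this gives, uniformly for $0\le s\le\omega$,

$$
\begin{aligned}
\omega\big(N^j_-(s)+N^j_+(\omega-s)\big)&-2\big(P^j_-(s)+P^j_+(\omega-s)\big)\\
&=\theta_j\Pi(s-\omega/2,\omega)+O(w_j).
\end{aligned}\tag{4.6}
$$

Passing to the limit in the sense of distributions shows that $P^\infty_\pm$ and $\theta\Pi$ satisfy the hypotheses of Theorem 3.1. Therefore $P^\infty_\pm=0$ and $\theta=0$.

Now (4.6) with $i=0$ shows that $N^j_-(s)+N^j_+(1-s)\to0$ *uniformly* on $[0,1]$. One of $s$ and $1-s$ is at most $\frac12<w_{j+1}/w_j$. By (4.5), the corresponding term has modulus at most $\rho_2^{3/2}$. Hence both terms have modulus at most $\rho_2^{3/2}+o(1)$, uniformly in $s$. This contradicts $\max_\pm\|N^j_\pm\|_\infty=1$. $\square$

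**Corollary 4.2.** *Two models that have the same optimal policy for all sufficiently small positive costs are equal.*

## 5 Markets with the same optimal policies

We identify a function $h$ with the measure $h(\xi)\,d\xi$.

**Theorem 5.1.** *Suppose that $\limsup\varepsilon_{j+1}/\varepsilon_j<1/8$. Let $\Theta$ be a model whose Lévy measure dominates a positive multiple of Lebesgue measure on a neighbourhood of $0$. Then there are an index $j_0$ and an infinite-dimensional space $H$ of bounded, compactly supported functions with the following property.*

*If $h\in H$ and $\|h\|_\infty$ is small enough, then replacing $\nu$ by $\nu+h$ and keeping $\gamma,\delta,\alpha,\sigma$ gives a model. It has the same $u$ and $n_0$ as $\Theta$, and the same value function and optimal policy at $(\lambda_j,\mu_j)$ for every $j\ge j_0$.*

**Proof.** Choose $\xi_0\in(0,1)$ such that $\nu\ge c\,d\xi$ on $(-\xi_0,\xi_0)$. By (2.7) there are $\rho<\frac12$ and $j_0$ such that $w_{j+1}\le\rho w_j$ and $w_j<\xi_0$ for $j\ge j_0$. We look for $h\in L^\infty(-\xi_0,\xi_0)$ with

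$$h\star v_j=0\ \text{ on }[a_j,b_j]\quad\text{for all }j\ge j_0.\tag{5.1}$$

Let $G_h,F_h$ be the functions of Lemma 2.4b) for $\vartheta=h$. By (2.12), for $0\le s\le1$,

$$w^{-5}(h\star v)(a+ws)=\mathcal A_jh(s)+T_j[h(w\,\cdot)](s),$$

where

$$\mathcal A_jh(s)=w^{-5}\big(G_h(z)+\bar kF_h(z-\varepsilon)-F_h(z)\big)\big|_{z=a+ws},$$

$$T_jf(s)=\int_0^sw^{-4}\chi_-(w(s-t))f(-t)\,dt+\int_0^{1-s}w^{-4}\chi_+(w(1-s-t))f(t)\,dt .$$

*Step 1. One cost level.*

The kernels vanish at $0$ together with their first two derivatives. So by (2.11), the operators $T_j:L^\infty(-1,1)\to W^{4,\infty}(0,1)$ converge in norm to $-\beta T$, where

$$Tf(s)=\int_0^s\chi(s-t)f(-t)\,dt+\int_0^{1-s}\chi(1-s-t)f(t)\,dt .$$

We claim that $T$ maps the functions vanishing on $(-\rho,\rho)$ onto $W^{4,\infty}(0,1)$. We have

$$(Tf)''''(s)=f(-s)+f(1-s)-2\int_{-s}^{1-s}f .$$

Suppose first that $f$ vanishes on $(-\frac12,\frac12)$. Then $Tf$ and its first three derivatives vanish at $\frac12$. Prescribing $(Tf)''''$ amounts to two separate Volterra equations of the second kind, one for $s>\frac12$ and one for $s<\frac12$. Both are solvable in $L^\infty$.

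It remains to attain arbitrary values of $(Tf)^{(i)}(\frac12)$ for $0\le i\le3$. For $f$ supported in $[-\frac12,-\rho]$ these values are

$$\int_\rho^{1/2}\chi^{(i)}(\tfrac12-t)f(-t)\,dt .$$

They are arbitrary, because $\rho<\frac12$ and $\chi,\chi',\chi'',\chi'''$ are linearly independent polynomials. This proves the claim.

Surjectivity with a bound on preimages is stable under small perturbations in norm. After increasing $j_0$, we therefore have constants $C_1,C_2$ with the following properties for all $j\ge j_0$. First, $\|T_j\|\le C_2$. Second, every $y\in W^{4,\infty}(0,1)$ equals $T_jf$ for some $f$ that vanishes on $(-\rho,\rho)$ and satisfies $\|f\|_\infty\le C_1\|y\|$.

*Step 2. All cost levels.*

Fix a positive integer $m$ with $C_1C_2\rho^m\le\frac12$. Let $\mathcal X$ be the Banach space of $h\in L^\infty(-\xi_0,\xi_0)$, and $\mathcal Y$ the Banach space of sequences $y=(y_j)_{j\ge j_0}$, for which the norms

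$$\|h\|_{\mathcal X}=\|h\|_\infty+\sup_{j\ge j_0}w_j^{-m}\|h\|_{L^\infty(-w_j,w_j)},\qquad\|y\|_{\mathcal Y}=\sup_{j\ge j_0}w_j^{-m}\|y_j\|_{W^{4,\infty}}$$

are finite. The operator $\mathcal Th=(T_j[h(w_j\,\cdot)])_j$ is bounded from $\mathcal X$ to $\mathcal Y$. Its kernel contains every $h$ vanishing on $(-w_{j_0},w_{j_0})$, so the kernel is infinite-dimensional.

To see that $\mathcal T$ is onto, let $\|y\|_{\mathcal Y}\le1$. By Step 1, choose $h_j$ vanishing outside $\{\rho w_j<|\xi|<w_j\}$ with $T_j[h_j(w_j\,\cdot)]=y_j$ and $\|h_j\|_\infty\le C_1w_j^m$. These sets are disjoint, and $h=\sum h_j$ satisfies $\|h\|_{\mathcal X}\le2C_1$.

At level $j$, the terms $h_i$ with $i<j$ contribute nothing. Those with $i>j$ together contribute at most $C_2C_1w_{j+1}^m\le\frac12w_j^m$ in norm. Thus $\|\mathcal Th-y\|_{\mathcal Y}\le\frac12$, and iteration proves surjectivity.

*Step 3. The analytic terms.*

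Let $\mathcal X_0\subset\mathcal X$ be the closed subspace of finite codimension defined by

$$\int h=\int e^\xi h=0,\qquad G_h^{(i)}(z_0)=F_h^{(i)}(z_0)=0\quad(0\le i\le m+5).\tag{5.2}$$

Each derivative of $G_h$ and $F_h$ is locally bounded by a multiple of $\|h\|_\infty$. Taylor's formula therefore gives

$$\|\mathcal A_jh\|_{C^5[0,1]}\le Cw_j^{m+1}\|h\|_\infty\qquad\text{for }h\in\mathcal X_0 .$$

By the Arzelà–Ascoli theorem and the extra factor $w_j$, the operator $\mathcal A=(\mathcal A_j)_j$ is compact from $\mathcal X_0$ to $\mathcal Y$.

The restriction $\mathcal T|_{\mathcal X_0}$ has closed range of finite codimension and infinite-dimensional kernel. So it is semi-Fredholm with index $+\infty$. A compact perturbation of a semi-Fredholm operator is semi-Fredholm with the same index [Ka, Theorem IV.5.26]. Hence

$$H=\{h\in\mathcal X_0:\ \mathcal Th+\mathcal Ah=0\}$$

is infinite-dimensional. Its elements satisfy (5.1).

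*Step 4. Optimality in the new market.*

Let $h\in H$. If $\|h\|_\infty$ is small, then $\nu+h\ge0$. By (5.2), the perturbation changes $\psi(p_0(z))$ by $G_h(z)/\varphi(z)$, which vanishes at $z_0$ together with its derivative. So $u$ and $n_0$ are unchanged, and we have a model.

Fix $j\ge j_0$ and keep the $g$ and $n_1$ of the original model. By (2.2) and (5.2), $\Phi$ is replaced by $\Phi+\Xi$, where

$$\Xi(z)=\frac{h\star v(z)}{v(z)}=\int\exp\Big(\gamma\int_z^{z+\xi}p\Big)h(\xi)\,d\xi .$$

Since $p$ and $p'$ are bounded uniformly in $j$, we have $\Xi\in C^2(\mathbb R)$ and $|\Xi|+|\Xi''|\le C\|h\|_\infty$. By (5.1), $\Xi=0$ on $[a,b]$. Therefore

$$|\Xi(z)|\le C\|h\|_\infty\min\{1,\operatorname{dist}(z,[a,b])^2\}.$$

By (2.8), $(\Phi+\Xi)^+=\Phi^+$ as soon as $\|h\|_\infty$ is below a bound independent of $j$. Thus (2.3) holds in the new model with the same $g$ and $n_1$. Lemma 2.1 gives the same value function and the same optimal policy. $\square$

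**Remark 5.2.** The hypothesis on $q$ holds, for example, when the logarithmic jump sizes are normal or double exponential. For such a model, the full solution at one sufficiently small cost leaves infinitely many degrees of freedom in the Lévy measure.

## For future research

- Theorems 4.1 and 5.1 do not decide the critical case $\varepsilon_j=8^{-j}$, nor sequences whose ratios keep crossing $1/8$.
- Theorem 4.1 uses the consumption rule. We do not know whether the cones alone, given for all costs, determine $q$ when $\gamma$ and $\delta$ are known.
- The constant $1/8$ comes from the relation $\varepsilon\asymp w^3$, whose proof uses $\sigma>0$. A pure jump market may have a different threshold.
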